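# Correlated Permanent Responses: The Optimal Longitudinal Privacy Level for RAPPOR

Claude

*Autonomous unpublished manuscript*

## Abstract

RAPPOR protects a Bloom filter with $h$ set bits by flipping each bit independently with probability $f/2$ and memoizing the result. Its main theorem gives the longitudinal privacy level $2hL$, where $L=\ln\frac{1-f/2}{f/2}$. We determine how far this level can be lowered without losing accuracy.

First, we correlate the flips while keeping their probabilities. This replaces the factor $2h$ by $(1-f)h+1$, up to an additive logarithmic term. Up to the same term, no unbiased randomizer with RAPPOR's variance on every bit does better. Our randomizer is optimal within an additive constant for fixed $f$, and exactly optimal for small $f$.

Second, when the error is averaged over the bits of a large filter, we find the exact optimum for every $h$ and $f$, among all protocols, including biased and interactive ones. This gives the sharp minimax constant for locally private frequency estimation from set-valued data, for which only the order of magnitude was known.

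## 1 Introduction

An operator who collects statistics from the same clients every day needs a privacy guarantee that survives repetition. RAPPOR, due to Erlingsson, Pihur and Korolova [7], obtains one by memoization. A client hashes its value to a $k$-bit Bloom filter $B$ with at most $h$ ones. It flips each bit with probability $f/2$, once, and derives all later reports from the resulting array $B'$. Theorem 1 of [7] states that this *Permanent randomized response* is differentially private at level

$$2hL,\qquad L=\ln\frac{1-f/2}{f/2}.$$

That analysis is tight, but independent flips are wasteful. Take $h=2$ and $f=1/2$, for which the level is $\ln 81$. Let the client instead keep both of its set bits with probability $2/3$, and otherwise treat them as unset. An unset bit is reported as 1 with probability $1/4$, as before. A set bit is then still reported as 1 with probability $3/4$, yet the level drops to $\ln 33$.

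This paper asks how low the level can go.

### 1.1 Keeping the Accuracy of Every Bit

The unbiased estimate of a bit $B_i$ from RAPPOR's $B'_i$ has variance

$$V_f=\frac{f(2-f)}{4(1-f)^2}.$$

Let $\epsilon_{\rm bit}(h,f)$ be the infimum of all $\epsilon$ with the following property. For every $k$, some $\epsilon$-private randomizer maps arrays $B$ with at most $h$ ones to vectors $\hat B\in\mathbb R^k$ such that $E\hat B_i=B_i$ and $\operatorname{Var}\hat B_i\le V_f$ for all $B$ and $i$. Put $D=(1-f)L$. Theorem 3 shows that, uniformly in $h$ and $f$,

$$\epsilon_{\rm bit}(h,f)=\bigl((1-f)h+1\bigr)L+O\bigl(\ln(2+hD)\bigr).$$

The upper bound comes from a randomizer with RAPPOR's report format and flip probabilities. For fixed $h$ and large $\epsilon$, the optimal variance is thus of order $e^{-\epsilon/(h+1)}$, whereas RAPPOR's is of order $e^{-\epsilon/(2h)}$.

### 1.2 Keeping the Average Accuracy

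Suppose that only the squared error averaged over the $k$ bits must be preserved. Theorem 4 shows that the least possible level, for large filters and populations, is exactly

$$\epsilon_{\rm avg}(h,f)=-\ln\Bigl(1-\frac{1-2ha}{(1-a)^h}\Bigr),\quad\text{where } 0<a<\tfrac1{2h} \text{ solves } \frac{a(1-a)}{(\frac1{2h}-a)^2}=V_f .$$

For fixed $f$ and growing $h$, this equals $\ln(4h/V_f)+o(1)$. The best earlier results for $h\ge2$ determine the optimal error up to constant factors [19, 20]. The randomizer that attains our bound is a tuned form of known ones [18, 20]. Here the contribution is the proof that no protocol beats it.

Sections 2 and 3 give the algorithm and its privacy. Section 4 proves optimality. The remaining sections give numerical values, limitations and related work.

## 2 The Correlated Algorithm

The algorithm has parameters $k$, $h$, $0<a<b<1$ and $0<p<q<1$. Let $X\sim{\rm Bin}(h,a)$, write $x_+=\max(x,0)$, and define $\epsilon_\infty$ by

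$$e^{\epsilon_\infty}=\frac{E(hb-X)_+}{E(X-hb)_+}=1+\frac{h(b-a)}{E(X-hb)_+}.\tag{1}$$

Let $w(j)=e^{\epsilon_\infty}$ for $j>hb$ and $w(j)=1$ otherwise. Put $Z(x)=E\,w({\rm Bin}(h,x))$. The client proceeds as follows.

1. **Signal.** Compute the filter $B$. If fewer than $h$ bits are set, append dummy set bits to reach $h$.
2. **Permanent randomized response.** Draw $J$ with $P(J=j)=w(j)P(X=j)/Z(a)$. Write 1 in a uniformly random $J$ of the $h$ set positions, and 0 in the other set positions. In each unset position, independently write 1 with probability $a$. Delete the dummies and memoize the result $B'$.
3. **Instantaneous randomized response.** For each report, independently set $S_i=1$ with probability $q$ if $B'_i=1$, and with probability $p$ otherwise.
4. **Report.** Transmit $S$.

Steps 3 and 4 are those of [7].

### 2.1 Two Configurations

- **Drop-in.** Take $a=f/2$ and $b=1-f/2$. We write $\epsilon_\infty(h,f)$ for the resulting value of (1). If $hf\le2$, only $X=h$ exceeds $hb$, so
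$$\epsilon_\infty(h,f)=\ln\bigl(1+(1-f)(2/f)^{h+1}\bigr).\tag{2}$$
- **Sparse.** Take $b=1/(2h)$. Then (1) becomes
$$1-e^{-\epsilon_\infty}=\frac{1-2ha}{(1-a)^h}.\tag{3}$$
The right side decreases from 1 to 0 as $a$ runs over $(0,\frac1{2h})$. Each privacy level therefore determines one value of $a$.

## 3 Differential Privacy of the Algorithm

A randomizer $A$ is *$\epsilon$-private* [6] if $P(A(B_1)\in R)\le e^\epsilon P(A(B_2)\in R)$ for all events $R$ and all arrays $B_1,B_2$ with at most $h$ ones.

### 3.1 Privacy of the Permanent Response

**Theorem 1.** *Steps 1 and 2 are $\epsilon_\infty$-private. The probability that $B'_i=1$ is $b$ if $B_i=1$, and $a$ if $B_i=0$. In the drop-in configuration, $\epsilon_\infty(h,f)\le2hL$, with strict inequality for every $h\ge2$.*

*Proof.* Let the reference law make all bits independent Bernoulli$(a)$. Before the dummies are deleted, the output has density $w(j)/Z(a)$ relative to this law, where $j$ counts its ones in the $h$ set positions. Deleting the dummies averages this density. The density thus lies between $1/Z(a)$ and $e^{\epsilon_\infty}/Z(a)$ for every input, which proves privacy.

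By (1), $E[w(X)(X-hb)]=0$. Hence $EJ=hb$, and symmetry gives the stated probabilities.

In the drop-in configuration, weighting the law of $X$ by $e^{2LX}$ gives ${\rm Bin}(h,b)$. Therefore

$$E(hb-X)_+\le E\bigl[e^{2LX}(hb-X)_+\bigr]=E\bigl[e^{2LX}(X-hb)_+\bigr]\le e^{2hL}E(X-hb)_+.$$

If $h\ge2$, then $hb>1$, and the term $X=1$ makes the first inequality strict. ∎

### 3.2 Privacy of the Instantaneous Responses

**Theorem 2.** *Any $n$ reports on one value are jointly $\epsilon_n$-private, where $\epsilon_n=\ln\bigl(Z(a_n^+)/Z(a_n^-)\bigr)$ and*

$$a_n^+=\frac{aq^n}{aq^n+(1-a)p^n},\qquad a_n^-=\frac{a(1-q)^n}{a(1-q)^n+(1-a)(1-p)^n}.$$

*This level is attained when $k\ge2h$.*

*Proof.* Under the reference law, the bits of the padded $B'$ remain independent given the reports. Each is 1 with a conditional probability in $[a_n^-,a_n^+]$. The density of the reports under input $B$, relative to the reference law, is the conditional mean of $w(j)/Z(a)$. Since $w$ is nondecreasing, this density lies between $Z(a_n^-)/Z(a)$ and $Z(a_n^+)/Z(a)$.

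For attainment, take two disjoint filters with $h$ ones each. Let every report be 1 on the first filter and 0 on the second. ∎

## 4 Optimal Accuracy of Decoded Reports

The decoder $\hat B_i=(B'_i-a)/(b-a)$ is unbiased. Its variance is $a(1-a)/(b-a)^2$ on unset bits and $b(1-b)/(b-a)^2$ on set bits. In the drop-in configuration both equal $V_f$, so $\epsilon_{\rm bit}(h,f)\le\epsilon_\infty(h,f)$.

Both lower bounds use the following observation. Put $\kappa=1/(e^\epsilon-1)$. A positive function whose values differ by a factor of at most $e^\epsilon$ is proportional to $\kappa+F$, for some $F$ with values in $[0,1]$.

### 4.1 Accuracy on Every Bit

**Theorem 3.** *Both $\epsilon_{\rm bit}(h,f)$ and $\epsilon_\infty(h,f)$ equal*

(a) *$((1-f)h+1)L+O(\ln(2+hD))$ for all $h\ge1$ and $0<f<1$, with an absolute implied constant;*

(b) *$(1-f)hL+\frac32\ln h+O_f(1)$ for fixed $f$;*

(c) *exactly $\ln\bigl(1+(1-f)(2/f)^{h+1}\bigr)$ when $f<1/(30h^2)$.*

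*Proof.* Let $a=f/2$ and $b=1-a$. The main term in (a) is $hD+L$. If $a\le1/4$, then $D\ge\frac12\ln3$, so $\ln h=O(\ln(2+hD))$. If $a>1/4$, then $L<\ln3$ and $L\asymp1-f$.

**Upper bounds.** Suppose $ha\le1$. By (2), $\epsilon_\infty\le(h+1)\ln(1/a)$. This exceeds $hD+L$ by

$$(h+1)\ln(1/b)+2haL=O(1+\ln h).$$

Since either $h\le4$ or $a\le1/4$, the upper bound in (a) follows in this case.

Suppose $ha>1$, and put $U=ha-X$. A change of measure from ${\rm Bin}(h,a)$ to ${\rm Bin}(h,b)$ gives

$$E(X-hb)_+=e^{-hD}E\bigl[U_+e^{-2LU}\bigr].$$

Let $K$ be an integer with $1\le K\le\sqrt{ha}$. By Stirling's formula, each value $X=\lfloor ha\rfloor-i$ with $1\le i\le K$ has probability $\Omega(h^{-1/2})$. Hence

$$e^{\epsilon_\infty}-1=O\bigl(h^{3/2}(1-f)K^{-2}e^{hD+4LK}\bigr).$$

The choice $K=1$ gives the upper bound in (b). It also gives the one in (a) when $a\le1/4$, because $L\le\ln h$. When $a>1/4$, take $K=\max(1,\lfloor\min(\sqrt{ha},1/L)\rfloor)$. The bound becomes $O(\sqrt{hD}\,(1+hD)e^{hD})$, which suffices.

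**Setup for the lower bounds.** Take a randomizer as in the definition of $\epsilon_{\rm bit}$, and put $y_i=a+(b-a)\hat B_i$. Draw $I_1,\dots,I_h$ independently and uniformly from $[k]$, and let $B$ have its ones at these positions. Given the output $y$, the posterior law of $(I_1,\dots,I_h)$ is proportional to $\kappa+F$ for a symmetric $F:[k]^h\to[0,1]$.

For $z\in\mathbb R^k$, let $\nu(z)$ be the average of its coordinates, and let $\Pi(z)$ be the posterior mean of $z_{I_1}$. Functions act on vectors coordinatewise. Each $y_i$ has mean $a$ or $b$ and variance at most $ab$. So for every convex quadratic $\varphi$,

$$E\,\Pi(\varphi(y))\le b\varphi(1)+a\varphi(0),\qquad E\,\nu(\varphi(y))\le a\varphi(1)+b\varphi(0)+o(1),\tag{4}$$

where $o(1)$ refers to $k\to\infty$.

**A lower bound for every $f$.** With $x=2y-1$, define

$$\psi=Lx+\tfrac12(L\coth L-1)(1-x^2),$$
$$\chi=\cosh L+x\sinh L+\tfrac12\Bigl(\cosh L-\frac{L}{\sinh L}\Bigr)(x^2-1).$$

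Then $\psi$ is strictly concave and $\chi$ is strictly convex. At $x=\pm1$, the function $\chi e^{-\psi}$ has value 1 and derivative 0. Its derivative is $e^{-\psi}$ times a cubic with positive leading coefficient, whose third root lies in $(-1,1)$ by Rolle's theorem. Thus $\chi\ge e^\psi$, with equality only at $x=\pm1$.

By (4), $E\,\Pi(\psi)\ge D$ and $E\,\nu(\chi)\le1+o(1)$. Put

$$\Lambda=\ln\nu(e^\psi),\qquad t=h(\Pi(\psi)-\Lambda),\qquad \Delta=\nu(\chi-e^\psi)+(e^\Lambda-1-\Lambda)\ge0.$$

Since $t-h\Delta=h(\Pi(\psi)-\nu(\chi)+1)$, some output has $t\ge hD+h\Delta-o(1)$. Fix that output, and let $T=\sum_{l=1}^h(\psi(y_{I_l})-\Lambda)$. The posterior mean of $T$ is $t$. Write $E_0$ for expectation over uniform positions. Then $E_0e^T=1$, so $E_0T\le0$, and

$$0=E_0[(\kappa+F)(T-t)]\le-\kappa t+E_0(T-t)_+.\tag{5}$$

Now $E_0(T-t)_+\le E_0e^{T-t}=e^{-t}$. Therefore $e^\epsilon\ge1+te^t\ge e^t$, and letting $k\to\infty$ gives $\epsilon_{\rm bit}\ge hD$.

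If $f\ge1/(30h^2)$, then $L=O(\ln(2+hD))$, so this proves the lower bound in (a). For smaller $f$, that bound follows from (c).

**The lower bound in (b).** Fix $f$, let $h\to\infty$, and take $k$ sufficiently large for each $h$. We may assume $\epsilon\le hD+2\ln h$. Since $t\le\epsilon$, we get $\Delta\to0$. The empirical law of the $y_i$ therefore concentrates near $\{0,1\}$, and $\Lambda\to0$ forces its limit to be Bernoulli$(a)$.

Under the tilted law with density $e^T$, the summands of $T$ are i.i.d. Their law converges to a nondegenerate law on $\{\pm L\}$. The Kolmogorov–Rogozin inequality [17] says that if each of $h$ independent summands has mass at most $1-c$ on every interval of a given length, then their sum has mass $O((ch)^{-1/2})$ on every such interval. Summing over intervals gives $E_0(T-t)_+=O_f(e^{-t}h^{-1/2})$. By (5), $\epsilon\ge hD+\frac32\ln h-O_f(1)$.

**The lower bound in (c).** We show that at level $\epsilon=\epsilon_\infty(h,f)$, no variance bound $V'<V_f$ can hold for all $k$. This implies (c). Indeed, if $\epsilon_{\rm bit}(h,f)<\epsilon_\infty(h,f)$, the statement would fail for a slightly larger $f$, since (2) is continuous and $V_f$ is strictly increasing.

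Here $\kappa=a^{h+1}/(b-a)$. For $0\le\rho\le1$, put

$$\alpha(\rho)=\frac{\rho^h}{\kappa+\rho^h},\qquad Q(\rho)=\rho+(1-\rho)\alpha(\rho).$$

Then $Q(a)=b$ and $Q'(a)=1+s$, where $s=(h-1)(b-a)/b$. Set

$$\eta=\frac{1-2sV_f}{1+s+2sV_f}.$$

From $a<1/(60h^2)$ we get $V_f\le1.06a$ and $2sV_f<0.01$. Hence

$$0<\eta\le1,\qquad \frac{\eta}{1+\eta}-(1+\eta)a\ge\frac{0.46}{h}.\tag{6}$$

Let $M(\rho)$ be the minimum, over functions $z$ on $\{0,1\}$, of

$$E\,z({\rm Bern}(\rho))^2+\eta\,E\bigl(1-z({\rm Bern}(Q(\rho)))\bigr)^2.\tag{7}$$

For $0<\rho<1$, direct minimization gives $M=\frac{\eta}{1+\eta}(1-\eta/H)$, where

$$H=\frac{(\rho+\eta Q)(1-\rho+\eta(1-Q))}{(Q-\rho)^2}
=\Bigl(\eta+(1+\eta)\frac{\rho+\kappa\rho^{1-h}}{1-\rho}\Bigr)\bigl(1+(1+\eta)\kappa\rho^{-h}\bigr).$$

The second form is a nonnegative combination of integer powers of $\rho$, so $H$ is convex. By the first form, $H'(a)=0$ is equivalent to $1-\eta-\eta s=2sV_f(1+\eta)$, which holds by our choice of $\eta$. Thus $M(\rho)\ge M(a)$ for all $\rho\in[0,1]$. Taking $z$ to be the identity shows that $M(a)\le(1+\eta)a$.

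We claim that, for every output and every $z\in\mathbb R^k$,

$$\mathcal R(z):=\nu(z^2)+\eta\,\Pi((1-z)^2)\ge M(a).\tag{8}$$

Write $E_0F=\rho^h$ and $\alpha=\alpha(\rho)$. The posterior is a mixture of the uniform law, with weight $1-\alpha$, and a symmetric law $\pi$ of density at most $\rho^{-h}$. Substitute

$$z=z_0+(1-z_0)\zeta,\qquad z_0=\frac{\eta(1-\alpha)}{1+\eta(1-\alpha)},$$

and define $v\ge0$ by $v^2=E_\pi(1-\zeta_{I_1})^2$. Completing the square gives

$$\mathcal R(z)=z_0+(1-z_0)\bigl[\nu(\zeta^2)+\lambda v^2\bigr],\qquad\lambda=\eta-(1+\eta)z_0\ge0.\tag{9}$$

Suppose (8) fails. Then both $z_0$ and the bracket are below $(1+\eta)a$. By (6), $\lambda>0$, so $\rho>0$, and $v^2<1/(25h)$. In particular $u:=hv^2+v(1-v)<1/4$.

For $v>0$ and all real $x_1,\dots,x_h$, we have

$$u-\sum_l(1-x_l)^2\le v(1-v)\prod_l\Bigl(\frac{x_l}{1-v}\Bigr)^2.\tag{10}$$

To see this, note that the left side is positive only on a ball in which every $x_l>1/2$. Its ratio to $\prod_l x_l^2$ has an interior maximum there. At that maximum, $x_l(1-x_l)=u-\sum_j(1-x_j)^2>0$ for each $l$. So all $x_l$ are equal, and the definition of $u$ forces $x_l=1-v$. This proves (10).

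Averaging (10) under $\pi$ yields

$$(1-v)^{2h}\le E_\pi\prod_l\zeta_{I_l}^2\le\rho^{-h}\nu(\zeta^2)^h,$$

which is also immediate when $v=0$. Thus $\nu(\zeta^2)\ge\rho(1-v)^2$. After this substitution, the right side of (9) is the value of (7) at the function with values $z_0$ and $z_0+(1-z_0)(1-v)$. Hence $\mathcal R(z)\ge M(\rho)\ge M(a)$, a contradiction. This proves (8).

Finally, take the minimizer of (7) at $\rho=a$, extend it to an affine function, and apply it to $y$. This function is not constant. If every $\hat B_i$ had variance at most $V'<V_f$, the computation behind (4) would give $E\mathcal R\le M(a)-c(V_f-V')+o(1)$ for some $c>0$. For large $k$ this contradicts (8). ∎

### 4.2 What Can Any Protocol Learn?

Now let $N$ clients hold arrays $B^1,\dots,B^N$, each with at most $h$ ones. The server wants to estimate $t=\sum_jB^j$.

We allow public randomness and repeated, adaptive questioning. Grouping the probabilities of the messages by sender shows that the transcript $\tau$ has a density of the form $\prod_jg_j(\tau,B^j)$. The protocol is $\epsilon$-private if $g_j(\tau,B_1)\le e^\epsilon g_j(\tau,B_2)$ always. Define

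$$R(k,N,h,\epsilon)=\inf\ \sup_{B^1,\dots,B^N}\frac{E\|\hat t-t\|_2^2}{kN},$$

where the infimum is over all such protocols and all estimators $\hat t$. For RAPPOR's memoized arrays and their linear decoder, this normalized error is $V_f$.

Let $a$ be determined by (3) at level $\epsilon$, and put

$$V_h(\epsilon)=\frac{a(1-a)}{(\frac1{2h}-a)^2}.$$

We need the following inequality. It is proved in the Appendix, and Section 7 discusses its earlier forms.

**Lemma 1.** *Let $Y_1,\dots,Y_h$ be i.i.d. on a finite set. Let $F$ be a symmetric function of them with values in $[0,1]$. Put $\mu=EF$ and $d(Y_1)=E[F\mid Y_1]$. Then*

$$\operatorname{Var}d(Y_1)\le\frac{(\kappa+\mu)^2}{V_h(\epsilon)}.$$

**Theorem 4.** *For every $h\ge1$ and $\epsilon>0$,*

$$R(k,N,h,\epsilon)\to V_h(\epsilon)\qquad\text{as }k\to\infty\text{ and }N/k^2\to\infty.$$

*The Permanent response in the sparse configuration attains this limit. Consequently, $\epsilon_{\rm avg}(h,f)$ is the least level at which the limiting error is at most $V_f$.*

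*Proof.* With $b=1/(2h)$, the linear decoder has normalized error at most

$$V_h(\epsilon)+\frac hk\cdot\frac{b(1-b)}{(b-a)^2}.$$

For the lower bound, let $\delta=(k^2/N)^{1/4}$ and $\theta\in[1-\delta,1+\delta]^k$. Put $A=\sum_i\theta_i$ and $P_i=\theta_i/A$. Each client independently draws $h$ i.i.d. positions from $P$ and sets those bits. Bit $i$ is then set with probability $\psi_i=1-(1-P_i)^h$, and

$$\sum_i\partial_i\psi_i=\frac hA\sum_i(1-P_i)^h=(1+o(1))h .$$

The transcript has density $\prod_jG_j$, where $G_j=E_\theta\,g_j(\tau,B^j)$. For fixed $\tau$, the factor $g_j$ is proportional to $\kappa+F$, with $F$ a symmetric function of the $h$ positions. Therefore

$$\partial_i\ln G_j=\frac hA\cdot\frac{d(i)-\mu}{\kappa+\mu}.$$

Lemma 1 now gives, for every transcript,

$$\|\nabla\ln G_j\|^2\le\frac{h^2}{A^2\,(\min_iP_i)\,V_h(\epsilon)}\le\frac{h^2}{k(1-\delta)^2V_h(\epsilon)}.\tag{11}$$

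The scores of different clients are uncorrelated. To see this, give each client its own parameter, and differentiate $\int\prod_jG_j=1$ once in each of two clients' parameters. So the trace $I$ of the transcript's Fisher information is at most $N$ times the right side of (11).

Give the $\theta_i$ independent prior densities $\delta^{-1}\cos^2(\pi(\theta_i-1)/2\delta)$. Each has Fisher information $\pi^2/\delta^2$. The multivariate van Trees inequality [8] states that every estimator $\hat\psi$ satisfies

$$E\|\hat\psi-\psi\|^2\ge\frac{\bigl(E\sum_i\partial_i\psi_i\bigr)^2}{EI+k\pi^2/\delta^2}.$$

By (11) and the choice of $\delta$, the right side is at least $(1-o(1))kV_h(\epsilon)/N$. Apply this to $\hat\psi=\hat t/N$. Since $E\|t/N-\psi\|^2\le h/N=o(k/N)$, the triangle inequality gives $R\ge(1-o(1))V_h(\epsilon)$.

The last assertion follows because $V_h$ is strictly decreasing. ∎

As $\epsilon\to0$,

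$$V_h(\epsilon)\sim\frac{2h}{\epsilon^2}\Bigl(1-\frac1{2h}\Bigr)^{-(2h-1)}.$$

The constant in the known rate $\Theta(h/\epsilon^2)$ is therefore 4 at $h=1$ and tends to $2e$ as $h$ grows.

The same argument covers a client that memoizes $m$ values, for which RAPPOR's level is $2mhL$.

**Corollary 1.** *Fix $m$. Let each client hold $m$ filters, protected jointly at level $\epsilon$, and average the error over all $mk$ counts. Then the limit in Theorem 4 becomes $mV_h(\epsilon)$.*

*Proof.* For the upper bound, each client reports on one publicly chosen random filter, and the decoder multiplies by $m$. An unset bit then has variance $mV_h(\epsilon)$, and the set bits contribute $O(1/k)$.

For the lower bound, use a separate parameter vector for each filter. Apply Lemma 1 on $[k]^m$, with $Y_l$ listing the $l$-th position of every filter. The conditional means of $d(Y_1)-\mu$ given the individual coordinates of $Y_1$ are mutually orthogonal projections. Their variances therefore sum to at most $\operatorname{Var}d(Y_1)$, and (11) holds for the gradient in all $mk$ parameters. The numerator in the van Trees bound gains a factor $m^2$, the prior term remains negligible, and the normalization removes one factor $m$. ∎

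## 5 Numerical Evaluation

The table evaluates our formulas. Its first three rows are settings used in [7].

| $h$ | $f$ | RAPPOR, $2hL$ | Drop-in, $\epsilon_\infty(h,f)$ | $\epsilon_{\rm avg}(h,f)$ |
|---|---|---|---|---|
| 2 | 3/4 | 2.04 | 1.75 | 1.39 |
| 2 | 1/2 | 4.39 | 3.50 | 2.55 |
| 4 | 1/2 | 8.79 | 6.24 | 3.16 |
| 8 | 1/2 | 17.58 | 9.22 | 3.81 |

With $p=1/2$ and $q=3/4$, the drop-in configuration also lowers the one-report level in the first two rows. By Theorem 2, it falls from 0.534 to 0.499 and from 1.074 to 1.014.

## 6 Attack Models and Limitations

Theorem 2 covers an attacker who sees a window of reports on one value. Theorem 1 covers an attacker who sees them all. As in [7], the times at which a client's value changes are not protected. We prove no bound on the linkability of reports.

The drop-in configuration preserves the distribution of each reported bit, and hence of each bit count. It does correlate the set bits of a client. Standard errors for estimates that combine several bits should account for this.

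The sparse configuration makes set bits noisier than unset bits. For $h=2$, $f=1/2$ and $k=128$, its average variance is 0.80, against the limit of 0.75.

Our lower bounds concern arbitrary arrays with at most $h$ ones and large $k$, which is the setting covered by Theorem 1 of [7]. They do not apply to a designer who replaces the Bloom filter by another encoding of a single string.

Theorem 3 assumes unbiased decoding of each client's output. Outside the range of part (c), it does not determine $\epsilon_{\rm bit}$ exactly.

## 7 Related Work

For $h=1$, our drop-in configuration is RAPPOR itself, and the sparse configuration is the optimized unary encoding of Wang et al. [21]. Sharp constants for $h=1$ are due to Ye and Barg [22]; see also Pan [16]. Asi, Feldman and Talwar [2] found optimal randomizers for the Euclidean sphere.

For $h\ge2$, the closest works are PrivSet [18], the wheel mechanism [20] and the collision mechanism [19]. They favor outputs that meet the client's set, and our sparse configuration uses their idea. These works and [23, 24] give error rates for sparse inputs. To our knowledge, no lower bound with the sharp constant was known.

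Two-valued likelihoods come from the extremal mechanisms of Kairouz, Oh and Viswanath [9]. Bhowmick et al. [4] use a threshold on the number of agreements for dense vectors. Bun, Nelson and Stemmer [5] and Ohrimenko, Wirth and Wu [14] correlate randomized responses to obtain square-root dependence on their number at high privacy, up to constants. Theorem 3 gives the optimal leading term whenever the privacy level tends to infinity. Pan [15] computed the privacy of repeated reports on one RAPPOR bit.

The pair $\psi,\chi$ in Section 4.1 is a dual form of the bound of Nishiyama and Sason [13] on relative entropy under given means and variances. The use of Fisher information and the van Trees inequality under local privacy follows Barnes, Chen and Özgür [3].

We do not claim the inequality behind Lemma 1 as new. It is a continuous form of a bound on the sum of squared degrees of a uniform hypergraph. Ahlswede and Katona [1] solved that problem for graphs, and Lebedev [10] recently solved it for every fixed rank and sufficiently many vertices. A dual bound for sums of i.i.d. variables is stated by Li and Prokhorov [11]. The Appendix gives a proof that depends on none of these. It uses first-order conditions on the distribution, as in Mattner [12], together with a derivative formula of Margulis–Russo type and quantile transport.

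## 8 Summary

Correlating the flips in RAPPOR's Permanent response lowers its privacy level for every $h\ge2$ and leaves every bit as accurate as before. Up to an additive logarithmic term in the level, the best coefficient of $L$ is $(1-f)h+1$. When only average accuracy matters, the best level is exactly $\epsilon_{\rm avg}(h,f)$, and neither bias nor interaction can lower it.

## References

1. R. Ahlswede and G. O. H. Katona. Graphs with maximal number of adjacent pairs of edges. *Acta Math. Acad. Sci. Hungar.* 32, 1978.
2. H. Asi, V. Feldman and K. Talwar. Optimal algorithms for mean estimation under local differential privacy. *ICML*, 2022.
3. L. P. Barnes, W.-N. Chen and A. Özgür. Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory* 1, 2020.
4. A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor and R. Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984.
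5. M. Bun, J. Nelson and U. Stemmer. Heavy hitters and the structure of local privacy. *PODS*, 2018.
6. C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
7. Ú. Erlingsson, V. Pihur and A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. *CCS*, 2014.
8. R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
9. P. Kairouz, S. Oh and P. Viswanath. Extremal mechanisms for local differential privacy. *JMLR* 17, 2016.
10. N. Lebedev. Maximizing the sum of squared degrees in every fixed rank. arXiv:2612.24469.
11. Z. Li and A. Prokhorov. Improved semi-parametric bounds for tail probability and expected loss: theory and applications. arXiv:2404.02400.
12. L. Mattner. *Behandlung einiger Extremalprobleme für Wahrscheinlichkeitsverteilungen.* Dissertation, Universität Hannover, 1990.
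13. T. Nishiyama and I. Sason. On relations between the relative entropy and χ²-divergence, generalizations and applications. *Entropy* 22, 2020.
14. O. Ohrimenko, A. Wirth and H. Wu. Randomize the future: asymptotically optimal locally private frequency estimation protocol for longitudinal data. *PODS*, 2022.
15. M. Pan. Randomized response with gradual release of privacy budget. arXiv:2401.13952.
16. M. Pan. Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523.
17. B. A. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.* 6, 1961.
18. S. Wang et al. PrivSet: set-valued data analyses with locale differential privacy. *INFOCOM*, 2018.
19. S. Wang et al. Differentially private numerical vector analyses in the local and shuffle model. arXiv:2304.04410.
20. S. Wang, Y. Qian, J. Du, W. Yang, L. Huang and H. Xu. Set-valued data publication with local privacy: tight error bounds and efficient mechanisms. *PVLDB* 13, 2020.
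21. T. Wang, J. Blocki, N. Li and S. Jha. Locally differentially private protocols for frequency estimation. *USENIX Security*, 2017.
22. M. Ye and A. Barg. Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$. *Electron. J. Stat.* 13, 2019.
23. P. Zhao et al. Robust estimation of sparse numerical vectors under local differential privacy. arXiv:2607.27815.
24. M. Zhou, T. Wang, T.-H. H. Chan, G. Fanti and E. Shi. Locally differentially private sparse vector aggregation. *IEEE S&P*, 2022.

## Appendix: Deriving Lemma 1

Symbols introduced here are local to the Appendix. Put $\mu_h=1-(1-\frac1{2h})^h$. Define $\phi_h$ on $[0,\mu_h]$ by

$$\phi_h\bigl(1-(1+r^2)^{-h}\bigr)=r(1+r^2)^{-h},\qquad0\le r\le(2h-1)^{-1/2}.$$

Extend it to $[\mu_h,1]$ by the constant $\sigma_h=\phi_h(\mu_h)$. On $(0,\mu_h)$,

$$h\phi_h'=\frac1{2r}-\frac{2h-1}2r,\qquad h\phi_h''=-\frac{r^{-2}+2h-1}{4h}\cdot\frac{(1+r^2)^{h+1}}r.\tag{12}$$

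So $\phi_h$ is concave, nondecreasing and continuously differentiable on $(0,1)$. By (3), its tangent at $r^2=a/(1-a)$ is $\mu\mapsto(\kappa+\mu)/\sqrt{V_h(\epsilon)}$. Lemma 1 therefore follows from the next statement.

**Lemma 2.** *In the setting of Lemma 1, the standard deviation $\sigma$ of $d(Y_1)$ is at most $\phi_h(\mu)$.*

*Proof.* We use induction on $h$. For $h=1$, the claim follows from $\operatorname{Var}F\le\mu(1-\mu)$.

Let $h\ge2$ and fix the finite set. Maximize $\sigma-\phi_h(\mu)$ over both $F$ and the law $P$ of $Y_1$. A maximizer exists by compactness. Suppose the maximum is positive. Then $\sigma>0$ and $0<\mu<1$.

Put $g=d-\mu$ and $c(\omega)=E[g(Y_2)F(\omega,Y_2,\dots,Y_h)]$. Perturb $P$ to $(1+tu)P$, where $Eu=0$. At $t=0$, the derivative of $\mu$ is $hE[ug]$, and that of $\sigma^2$ is $E[u(g^2+2(h-1)c)]$. Stationarity and $Ec=\sigma^2$ give, on the support of $P$,

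$$(h-1)c=(h-\tfrac12)\sigma^2+h\sigma\phi_h'(\mu)\,g-\tfrac12g^2.\tag{13}$$

**Step 1: no maximizer has $\mu<\mu_h$.** Suppose one does. Let $r$ be the parameter of $\mu$, and put $\sigma_0=\phi_h(\mu)<\sigma$. The induction hypothesis for $F(\omega,\cdot)$ and Cauchy–Schwarz give $c\le\sigma\phi_{h-1}(\mu+g)$. By (13),

$$\Psi(g)<(h-1)\phi_{h-1}(\mu+g),\quad\text{where }\Psi(y)=(h-\tfrac12)\sigma_0+h\phi_h'(\mu)y-\frac{y^2}{2\sigma_0}.$$

At $y_0=-r\sigma_0$, we have $\mu+y_0=1-(1+r^2)^{-(h-1)}$. By (12), the functions $\Psi$ and $(h-1)\phi_{h-1}(\mu+\cdot)$ have the same value and slope there.

To the left of $y_0$, the parameter $r'$ of $\phi_{h-1}$ satisfies $r'\le r\le(2h-1)^{-1/2}$. Hence (12) gives

$$(h-1)\phi_{h-1}''\le-\frac{(1+r'^2)^h}{r'}\le-\frac1{\sigma_0}=\Psi''.$$

Thus $\Psi\ge(h-1)\phi_{h-1}(\mu+\cdot)$ on $[-\mu,y_0]$. It follows that $y_0<g\le1-\mu$ on the support. Averaging $(g-y_0)(1-\mu-g)\ge0$ gives $\sigma^2\le-y_0(1-\mu)=\sigma_0^2$, a contradiction.

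**Step 2: reduction to a threshold.** By Step 1, $\sigma>\sigma_h$, and $\sigma$ is the largest standard deviation over all pairs $(P,F)$. Every pair attaining it is a maximizer, and so has $\mu\ge\mu_h$ and $\phi_h'(\mu)=0$.

Put $\xi_i=g(Y_i)/\sigma$. Replacing $F$ by $\mathbf 1\{\sum_i\xi_i>0\}$ cannot decrease $E[F\sum_i\xi_i]=h\sigma$. By Cauchy–Schwarz and maximality, it cannot increase it either, and the equality case shows that $g$ is unchanged on the support. We may therefore take $F$ to be this threshold function. For each value $x$ of $\xi_1$, (13) then gives

$$E[F\mid\xi_1=x]=\mu+\sigma x,\qquad (h-1)E[\xi_2F\mid\xi_1=x]=\tfrac\sigma2(2h-1-x^2).\tag{14}$$

Suppose $h=2$. Either $F=1$ whenever $\xi_1$ takes its largest value, or $F=0$ whenever it takes its smallest. By (14), that value has $x^2=3$. So one of $1-\mu$ and $\mu$ equals $\sqrt3\sigma>\sqrt3\sigma_2=9/16$. Then $F$ or $1-F$ is a maximizer with mean below $7/16=\mu_2$, a contradiction. From now on $h\ge3$.

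**Step 3: an ordering of the values.** List the values of $\xi_1$ greedily. At each stage, choose a value farthest from the conditional mean of the values not yet listed. Write $\xi_i=x(T_i)$, where the $T_i$ are independent standard exponentials and the step function $x$ takes the values in this order. Let its last step begin at $T_*$. Define

$$m(s)=E[\xi_1\mid T_1>s],\qquad W(s)=\operatorname{Var}(\xi_1\mid T_1>s),$$
$$y=x-m,\qquad\beta(s)=2h-1+2\int_0^sy^2 .$$

Away from the jumps of $x$, we have $m'=-y$ and $W'=W-y^2$. During each step, $m$ moves away from $x(s)$. So $x(s)$ is always a farthest remaining value. In particular $W\le y^2$, and $|y|$ is bounded away from zero on $[0,T_*)$.

Regard $F$ as a function of the $T_i$, and put

$$\Delta_s=\mathbf 1\{T_1>s\}\bigl(F(s,T_2,\dots,T_h)-F(T_1,T_2,\dots,T_h)\bigr).$$

Since $x(s)$ is the largest or smallest remaining value, $y(s)\Delta_s\ge0$. The identity $\xi_1=y(T_1)-\int_0^{T_1}y$ gives

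$$\int y(s)\,E[\Delta_s\mid T_2,\dots,T_h]\,ds=E[\xi_1F\mid T_2,\dots,T_h].$$

Hence $y(s)\Delta_s/\sigma$ is the density of a probability law $Q$ for $(s,T_1,\dots,T_h)$, relative to $ds$ times the law of the $T_i$. By (14), its marginal densities are

$$s:\ e^{-s}y(s)^2,\qquad T_i\ (i\ge2):\ e^{-t}\,\frac{2h-1-x(t)^2}{2(h-1)},$$
$$T_1:\ e^{-t}\int_0^ty(s)(x(s)-x(t))\,ds=e^{-t}\Bigl(\int_0^ty^2+\frac{x(t)^2-y(t)^2}2\Bigr).$$

The densities of $T_1,\dots,T_h$ therefore sum to $e^{-t}(\beta-y^2)/2$. The integral of this sum over $(s,\infty)$ is $e^{-s}(\beta+W)/2$, as differentiation confirms.

On $[0,T_*)$, put $z=y^2/\beta$, $w=W/\beta$ and $\lambda=1/(2z)$. Since densities are nonnegative, $0<w\le z\le1$.

**Step 4: moving the distribution.** For $0<\theta<1$, give each $T_i$ the hazard rate $u_\theta(s)$, equal to 1 for $s\ge T_*$. For $s<T_*$, let $u_\theta(s)$ be a quantile of the Gamma law with shape $\lambda+\frac12$ and rate $\lambda(1+w)$. Use level $\theta$ if $y(s)>0$, and level $1-\theta$ otherwise. The parameters range over a compact set, which justifies differentiating under the integrals below.

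The likelihood ratio of one $T_i$ is $\ell_\theta(t)=u_\theta(t)\exp\int_0^t(1-u_\theta)$. Let $\mu(\theta)$ be the mean of $F$ under the new law, and let a dot denote $\partial_\theta$. By symmetry,

$$\dot\mu=h\int\dot u(s)\,E\Bigl[\Delta_s\prod_i\ell_\theta(T_i)\Bigr]ds=h\sigma\,E_Q\Bigl[\frac{\dot u(s)}{y(s)}\prod_i\ell_\theta(T_i)\Bigr].$$

Jensen's inequality and the marginals from Step 3 give

$$\ln\dot\mu\ge\ln(h\sigma)+\int_0^{T_*}e^{-s}y^2K\,ds,\qquad K=\ln\frac{\dot u}y+(\lambda-\tfrac12)\ln u+\lambda(1+w)(1-u).$$

The derivative of a quantile is the reciprocal of the density. Therefore $K$ does not depend on $\theta$:

$$K=\gamma(z)+\tfrac12+\ln\frac2{\sqrt\beta}+\lambda w-(\lambda+\tfrac12)\ln(1+w),$$

where

$$\gamma(z)=\ln\Gamma(\lambda+\tfrac12)+\lambda-\lambda\ln\lambda-\tfrac12\ln(2e).$$

Since $\mu(\theta)\in[0,1]$ throughout $(0,1)$, a constant lower bound on $\dot\mu$ is at most 1. Thus

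$$\ln(h\sigma)+\int_0^{T_*}e^{-s}y^2K\,ds\le0.\tag{15}$$

Let $\Phi=W\ln(2/\sqrt\beta)+\frac{\beta-W}2\ln(1+w)$. Then $\Phi(0)=-\ln(h\sigma_h)$ and $\Phi(T_*)=0$. Using $W'=W-y^2$ and $\beta'=2y^2$, we find

$$\Phi-\Phi'=y^2\Bigl(1+\ln\frac2{\sqrt\beta}\Bigr)+\frac{\beta-3y^2}2\ln(1+w)-\frac{(1-w)(W+y^2)}{2(1+w)}.$$

It follows that $y^2K=\Phi-\Phi'+y^2H(z,w)$, where

$$H(z,w)=\gamma(z)-\frac{1-z}z\,\delta(w),\qquad\delta(w)=\ln(1+w)-\frac w{1+w}.$$

Change variables to $\tau=s-\ln W$. It runs over $[0,\infty)$, with $\tau'=y^2/W$ and $e^{-\tau}d\tau=e^{-s}y^2ds$. Then (15) becomes

$$\ln\frac{\sigma_h}{\sigma}\ge\int_0^\infty H(z,w)\,e^{-\tau}d\tau.\tag{16}$$

It remains to show that this integral is nonnegative.

**Step 5: bounds on $H$.** Binet's second formula and the duplication formula give

$$\gamma(z)=\tfrac12\ln\frac\pi e-2\int_0^\infty\frac{\arctan(2zt)}{e^{2\pi t}+1}\,dt .$$

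So $\gamma$ is convex. Its tangents at 0 and 1 give $\gamma(z)\ge0.07236-z/12$ and $\gamma(z)\ge0.057(1-z)$ on $(0,1]$.

Put $G(z,w)=0.07236-z/12-(1/z-1)\delta(w)$, so that $G\le H$. This function is concave in $z$ and decreasing in $w$. Also, $G(z,z)$ decreases on $(0,\frac15]$, because there

$$\frac{d}{dz}\bigl[(1/z-1)\delta(z)\bigr]=\frac{1-z}{(1+z)^2}-\frac{\delta(z)}{z^2}\ge\frac59-\frac12 .$$

From $\delta(\frac15)<0.015655$, $\delta(\frac16)<0.011294$ and $\delta(\frac17)<0.008532$, we obtain

$$G(\tfrac15,\tfrac15)>-0.007,\qquad G(\tfrac14,\tfrac15)>0,\qquad G(\tfrac16,\tfrac16)>0,$$
$$G(\tfrac17,\tfrac17)>0.009,\qquad G(\tfrac47,\tfrac15)>0.009.$$

For $z\ge\frac47$ and $w\le\frac15$, the second tangent gives $H\ge0$. Altogether, whenever $w\le z\le1$ and $w\le\frac15$:

- $H\ge-0.007$;
- $H\ge0$ if $z\ge\frac14$ or $w\le\frac16$;
- $H\ge0.009$ if $z\le\frac47$ and $w\le\frac17$.

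**Step 6: conclusion.** Since $W\le y^2$, we have $(\beta/W)'\ge2y^2/W=2\tau'$. Hence $1/w\ge2h-1+2\tau\ge5+2\tau$. If $z\ge\frac14$ for all $\tau\le\frac12$, then $H\ge0$ throughout.

Otherwise $z(s_0)<\frac14$ at some time $s_0$ with $\tau(s_0)\le\frac12$. Fix a later time $t$. For $s\le t$, the function $\beta(s)-(x(t)-m(s))^2$ has derivative $2y(s)(x(s)-x(t))\ge0$. Therefore

$$\beta(t)-y(t)^2\ge\beta(s_0)-y(s_0)^2>3y(s_0)^2 .$$

All remaining values lie within $|y(s_0)|$ of $m(s_0)$, so $|y(t)|\le2|y(s_0)|$. Thus $z(t)\le\frac47$, and the integral in (16) is at least

$$-0.007(1-e^{-1/2})+0.009e^{-1}>0.$$

In both cases (16) gives $\sigma\le\sigma_h$, which contradicts Step 2. ∎
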